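\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Single-Switch Proof for the Dependent Reachable Set\\ of Planar Constant Bearing Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two agents move in the plane at constant speeds, and the faster one follows the slower one by constant bearing pursuit. Makkapati, Vechalapu, Comandur, and Hutchinson showed that, up to an explicit time, the positions to which the follower can be led without earlier capture form a circular segment. This paper proves their theorem in a few lines, using one explicit control with a single switch. Under this control the distance between the agents is affine in time, so one inequality excludes early capture. Together with the triangle inequality, the same control proves the shape that those authors conjectured for the rest of the pursuit. It also solves their fixed-endpoint optimization problem, in which capture is disregarded.
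\end{abstract}

\section{Introduction}
\label{sec:intro}

Safety guarantees for a control system often rest on knowing which states it can occupy at a given time. These reachable sets are usually approximated, for example by Hamilton--Jacobi methods \cite{mitchell} or by set propagation \cite{althoff}, so the cases that admit an exact description are of particular interest.

Makkapati et al.\ \cite{mvch} found such a case in pursuit. A \emph{dependent agent} follows an \emph{independent agent} by a fixed feedback law, and its \emph{dependent reachable set} (DRS) consists of the positions to which it can be led. The law they study is constant bearing pursuit \cite{shneydor}, known in differential games as Petrosyan's strategy of parallel pursuit \cite{azamov}. Their main result \cite[Theorem 4.4]{mvch} identifies the DRS as a circular segment up to a time $t_2$. For later times they conjecture a smaller segment on the basis of simulations \cite[Hypothesis 4.7]{mvch}.

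The proof in \cite{mvch} is the only one we are aware of. It sends the independent agent along three legs: one oblique, one up, and one down. The dependent agent's final horizontal coordinate is then a nonlinear function of the first switching time. The range of this function is examined to show that the segment is covered, and an equation for the capture time is solved and estimated to exclude early capture.

Here both horizontal velocities are instead kept \emph{constant}, and the vertical velocity changes sign once. This decouples the problem. The horizontal coordinate of the target determines the velocities, its vertical coordinate determines the switching time through a linear equation, and the agents close at a constant rate. No range has to be examined and no capture time has to be computed.

The ingredients have precedents. Reaching a convex combination of velocities by sharing time between them is the elementary case of the convexity of set-valued integrals \cite{aumann}, and a one-dimensional version appears in \cite[Lemma 3.2]{mvch}. Moreover, single-switching controls whose components have constant absolute values are proposed in \cite[Hypothesis 5.1]{mvch} as the extremals of a related optimization problem. The observation made here is that these controls generate the whole DRS. No cited result is used in the proofs.

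For planar motion, point capture, and a faster dependent agent, this paper contributes the following.
\begin{enumerate}
\item The main theorem of \cite{mvch} is given a short proof (Theorem \ref{thm:main}), which also covers equal speeds.
\item The conjectured shape of the DRS after time $t_2$ is proved (Theorem \ref{thm:late}).
\item The optimization problem of \cite{mvch}, which has no capture constraint, is solved in closed form (Theorem \ref{thm:opt}).
\end{enumerate}

Section \ref{sec:prob} fixes the model, and Section \ref{sec:drs} determines the DRS. Section \ref{sec:opt} treats the optimization problem, and Section \ref{sec:conclude} summarizes.

\section{Problem Statement}
\label{sec:prob}

The model is that of \cite{mvch}. The independent agent $I$ and the dependent agent $D$ have positions $\mathbf{x}_i=(x_i,y_i)\in\mathbb{R}^2$ and constant speeds $v_i>0$, with
\[
\dot{\mathbf{x}}_i=\mathbf{u}_i,\qquad \|\mathbf{u}_i\|_2=v_i,\qquad
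\mathbf{x}_D(0)=(0,0),\qquad \mathbf{x}_I(0)=(a,0),\quad a>0.
\]
The independent agent may use any piecewise continuous control of norm $v_I$.

\begin{assumption}
Except in Section \ref{subsec:limit}, $v_D>v_I$.
\end{assumption}

Write
\[
b=\sqrt{v_D^2-v_I^2},\qquad t_2=\frac{a}{b},\qquad t_c=\frac{a}{v_D-v_I}.
\]
In terms of heading angles, constant bearing pursuit is the law $\psi_D=\sin^{-1}\big((v_I/v_D)\sin\psi_I\big)$. That is, $D$ copies the vertical velocity of $I$ and spends the rest of its speed moving to the right:
\begin{equation}
\mathbf{u}_I=(p,q)\quad\Longrightarrow\quad
\mathbf{u}_D=\Big(\sqrt{v_D^2-q^2},\;q\Big)=\Big(\sqrt{b^2+p^2},\;q\Big).
\label{eq:law}
\end{equation}
Hence $y_D=y_I$ throughout, and capture occurs at the first zero of the separation $r=x_I-x_D$, which starts at $r(0)=a$. A trajectory is \emph{active} at time $t$ if capture has not occurred earlier, that is, if $r(\tau)>0$ for $0\le\tau<t$.

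\begin{problem}
Find the set $\mathcal{D}(t)$ of positions $\mathbf{x}_D(t)$ over all trajectories that are active at time $t$.
\end{problem}

Capture at the instant $t$ itself is allowed, as the statement of \cite[Theorem 4.4]{mvch} requires at $t=t_2$. The effect of forbidding it is described at the end of Section \ref{subsec:theory}.

\section{Dependent Reachable Sets}
\label{sec:drs}

By \eqref{eq:law}, the velocities of $D$ fill the arc of the circle of radius $v_D$ on which the horizontal component is at least $b$. Every point of the circular segment bounded by this arc lies on a vertical chord with both ends on the arc. The control below shares its time between the two ends of that chord.

\subsection{Theoretical Results}
\label{subsec:theory}

\begin{lemma}\label{lem:bound}
For $t\ge0$, every trajectory satisfies $\|\mathbf{x}_D(t)\|_2\le v_Dt$ and $x_D(t)\ge bt$.
\end{lemma}

\begin{proof}
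By \eqref{eq:law}, $\|\dot{\mathbf{x}}_D\|_2=v_D$ and $\dot x_D\ge b$. Integrate over $[0,t]$.
\end{proof}

\begin{theorem}[{\cite[Theorem 4.4]{mvch}}]\label{thm:main}
For $0\le t\le t_2$,
\[
\mathcal{D}(t)=\big\{(x,y)\in\mathbb{R}^2:\ x^2+y^2\le v_D^2t^2\ \text{ and }\ x\ge bt\big\}.
\]
\end{theorem}

\begin{proof}
Lemma \ref{lem:bound} gives one inclusion, and at $t=0$ both sides are the origin. Let $t>0$, take $(x,y)$ in the right-hand side, and set
\[
p=\sqrt{(x/t)^2-b^2},\qquad q=\sqrt{v_D^2-(x/t)^2}.
\]
Then $p^2+q^2=v_I^2$. Also $|y|\le qt$, so $y=q(2t_s-t)$ for some $t_s\in[0,t]$. Let the independent agent use
\begin{equation}
\mathbf{u}_I(\tau)=
\begin{cases}
(p,\,q), & 0\le\tau<t_s,\\
(p,\,-q), & t_s\le\tau\le t.
\end{cases}
\label{eq:control}
\end{equation}
By \eqref{eq:law}, the dependent agent has velocity $(x/t,q)$ and then $(x/t,-q)$, so $\mathbf{x}_D(t)=(x,y)$. The trajectory is active, because $\sqrt{b^2+p^2}\le b+p$ gives
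\[
r(\tau)=a-\Big(\sqrt{b^2+p^2}-p\Big)\tau\ \ge\ a-b\tau\ >\ 0
\qquad\text{for }0\le\tau<t\le t_2.\qedhere
\]
\end{proof}

This completes the proof of the main theorem, and the remaining results are extensions. The condition $t\le t_2$ entered only in the last line, so the control \eqref{eq:control} is available at later times too. One further inequality is needed there. For any control of $I$, the law \eqref{eq:law} and the triangle inequality for integrals give
\begin{equation}
x_D(t)=\int_0^t\big\|(b,\dot x_I(\tau))\big\|_2\,\mathrm{d}\tau\ \ge\ \sqrt{b^2t^2+\big(x_I(t)-a\big)^2}.
\label{eq:triangle}
\end{equation}
The next theorem is Hypothesis 4.7 of \cite{mvch}.

\begin{theorem}\label{thm:late}
For $t_2<t\le t_c$,
\[
\mathcal{D}(t)=\Big\{(x,y)\in\mathbb{R}^2:\ x^2+y^2\le v_D^2t^2\ \text{ and }\ x\ge\frac{a^2+b^2t^2}{2a}\Big\}.
\]
\end{theorem}

\begin{proof}
The second condition on the right-hand side is equivalent to
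\begin{equation}
x^2-b^2t^2\ge(x-a)^2.
\label{eq:chord}
\end{equation}
Suppose that an active trajectory has $\mathbf{x}_D(t)=(x,y)$. Lemma \ref{lem:bound} gives the first condition, together with $x\ge bt>a$. By continuity $r(t)\ge0$, so $x_I(t)-a\ge x-a>0$. Now \eqref{eq:triangle} yields \eqref{eq:chord}.

Conversely, let $(x,y)$ satisfy both conditions. Then $x\ge(a^2+b^2t^2)/(2a)\ge bt$, so the control \eqref{eq:control} is defined and leads $D$ to $(x,y)$. By \eqref{eq:chord}, $pt\ge x-a$, and hence $r(t)=a+pt-x\ge0$. Since $r$ is affine and $r(0)>0$, it is positive on $[0,t)$.
\end{proof}

Suppose that capture at the instant $t$ is forbidden as well. For $t<t_2$ nothing changes, since the control \eqref{eq:control} has $r(t)\ge a-bt>0$. For $t_2\le t\le t_c$, exactly the bounding vertical chord is removed. Indeed, $x_I(t)>x\ge a$ makes \eqref{eq:chord} strict, and strict inequality in \eqref{eq:chord} gives $r(t)>0$ for the control \eqref{eq:control}.

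\subsection{The Limiting Case of Equal Speeds}
\label{subsec:limit}

If $v_D=v_I$, then $b=0$, and the proofs of Lemma \ref{lem:bound} and Theorem \ref{thm:main} apply unchanged with $t_2=\infty$. Thus $\mathcal{D}(t)$ is the half-disk $\{x^2+y^2\le v_D^2t^2,\ x\ge0\}$ for every $t\ge0$.

\section{The Optimization Problem}
\label{sec:opt}

Section 5 of \cite{mvch} asks for the extrema of $x_D(t)$ when the endpoint $\mathbf{x}_I(t)=\mathbf{z}=(a+\xi,\eta)$ is prescribed and capture is disregarded. If $\xi^2+\eta^2=v_I^2t^2$, only the straight path is feasible, so we consider interior endpoints. A path made of two straight legs then switches at a point of the ellipse
\[
\mathcal{E}=\big\{\mathbf{x}_s=(x_s,y_s):\ \|\mathbf{x}_s-\mathbf{x}_I(0)\|_2+\|\mathbf{z}-\mathbf{x}_s\|_2=v_It\big\}.
\]

\begin{theorem}\label{thm:opt}
Let $t>0$ and $\xi^2+\eta^2<v_I^2t^2$. With capture disregarded, every control with $\mathbf{x}_I(t)=\mathbf{z}$ satisfies
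\[
\sqrt{b^2t^2+\xi^2}\ \le\ x_D(t)\ \le\ \sqrt{v_D^2t^2-\eta^2}.
\]
The lower bound is attained by switching once, at the highest or the lowest point of $\mathcal{E}$. The upper bound is attained by switching once, at the rightmost or the leftmost point of $\mathcal{E}$.
\end{theorem}

\begin{proof}
The lower bound is \eqref{eq:triangle}. The upper bound follows from Lemma \ref{lem:bound} and $y_D(t)=\eta$.

Take $p=\xi/t$ and $q=\pm\sqrt{v_I^2-p^2}$, so that $|\eta|<|q|t$. The control \eqref{eq:control} with $t_s=(t+\eta/q)/2$ brings $I$ to $\mathbf{z}$, and it attains the lower bound by \eqref{eq:law}. For every $\mathbf{x}_s\in\mathcal{E}$, the Cauchy--Schwarz inequality gives
\[
v_I^2t\ \ge\ (p,q)\cdot\big(\mathbf{x}_s-\mathbf{x}_I(0)\big)+(p,-q)\cdot(\mathbf{z}-\mathbf{x}_s)\ =\ p\xi-q\eta+2qy_s,
\]
with equality at the switching point. This point therefore maximizes $qy_s$ on $\mathcal{E}$. It is the highest point if $q>0$ and the lowest if $q<0$.

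Next take $q=\eta/t$ and $p=\pm\sqrt{v_I^2-q^2}$, so that $|\xi|<|p|t$. Switching from $(p,q)$ to $(-p,q)$ at time $(t+\xi/p)/2$ brings $I$ to $\mathbf{z}$, and it attains the upper bound by \eqref{eq:law}. The same use of Cauchy--Schwarz shows that the switching point maximizes $px_s$ on $\mathcal{E}$.
\end{proof}

The location of the switching points is an instance of the classical reflection property of the ellipse. Theorem \ref{thm:opt} confirms Hypotheses 5.1 and 5.2 of \cite{mvch}, read as statements that the extrema are attained by the controls described there. These are not the only optimal controls, since subdividing and reordering the two legs changes neither agent's endpoint.

\section{Conclusion}
\label{sec:conclude}

In planar constant bearing pursuit with $v_D\ge v_I$, every point of the dependent reachable set is obtained by letting the independent agent hold its horizontal velocity fixed and reverse its vertical velocity at most once. This gives a direct proof of the main theorem of \cite{mvch}. For $v_D>v_I$, one application of the triangle inequality extends the description to the whole pursuit, and controls of the same kind solve the fixed-endpoint optimization problem without a capture constraint.

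\begin{thebibliography}{9}

\bibitem{althoff}
M.~Althoff, G.~Frehse, and A.~Girard.
Set propagation techniques for reachability analysis.
\emph{Annual Review of Control, Robotics, and Autonomous Systems}, 4:369--395, 2021.

\bibitem{aumann}
R.~J. Aumann.
Integrals of set-valued functions.
\emph{Journal of Mathematical Analysis and Applications}, 12(1):1--12, 1965.

\bibitem{azamov}
A.~A. Azamov and B.~T. Samatov.
The $\Pi$-strategy: Analogies and applications.
\emph{Contributions to Game Theory and Management}, 4:33--46, 2011.

\bibitem{mvch}
V.~R. Makkapati, T.~R. Vechalapu, V.~Comandur, and S.~Hutchinson.
Dependent reachable sets for the constant bearing pursuit strategy.
arXiv:2512.00273, 2025. Numbering follows the version dated March 2026.

\bibitem{mitchell}
I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin.
A time-dependent Hamilton--Jacobi formulation of reachable sets for continuous dynamic games.
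\emph{IEEE Transactions on Automatic Control}, 50(7):947--957, 2005.

\bibitem{shneydor}
N.~A. Shneydor.
\emph{Missile Guidance and Pursuit: Kinematics, Dynamics and Control}.
Horwood, 1998.

\end{thebibliography}

\end{document}
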